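# Time Domain Ensemble Learning from a Single Recursion

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Time domain ensemble learning combines copies of one student taken at different times. Miyoshi, Uezu, and Okada calculated its generalization error for noisy linear perceptrons and found a factor of two in its favor over the space domain ensemble. In this paper, we prove their result by regarding each copy as a student whose learning rate has been switched to zero. One scalar recursion then replaces their three differential equations. The same calculation proves self-averaging, which they assumed, and gives the space domain error, which they quoted. Only Gaussian moments and elementary inequalities are used.

*Keywords*: ensemble learning, online learning, generalization error, self-averaging

## 2 Introduction

In supervised learning, a student estimates the rule of a teacher from examples. Batch learning stores the examples and returns to them, whereas online learning uses each of them for a single update [1]. An online student is therefore independent of the next example, and its performance can often be calculated exactly when the dimension is large.

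Urbanczik [2] and Hara and Okada [3] made such calculations for ensembles of students that learn side by side, that is, in the space domain. Miyoshi, Uezu, and Okada [4] instead combined the states of one student at several times; see also [5]. For linear perceptrons with noise, they obtained the generalization error for arbitrary times and weights. They concluded that, with unit learning rate and equal noises, a large time domain ensemble reduces the error to $1/4$, against $1/2$ in the space domain. Their derivation takes self-averaging as given, evaluates four sample averages, and solves three simultaneous differential equations, one of which has two time variables. The value $1/2$ is quoted from [3].

Rigorous methods for related problems are known. Combining past states is called iterate averaging in stochastic approximation [6]. Défossez and Bach [7], and Jain et al. [8] in a simplified proof, analyzed its mean error for least squares. They separate bias from variance, determine the equal-time covariance, and propagate it over the time lag. Self-averaging requires a further argument. Reents and Urbanczik [9] compare the process with a differential equation, inside and outside a neighborhood of its solution. Collins-Woodfin and Paquette [10] compare it with a diffusion, using stopping times and martingale inequalities. These methods cover much more general models than that of [4].

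In this paper, we show that the result of [4] needs none of these constructions. We turn the time domain ensemble into a space domain ensemble whose members stop learning one after another, and we add one member that never learns. Then only equal-time overlaps appear, and each of them obeys the same closed recursion. The whole proof rests on one identity, eq. (5). Its mean gives the formula, and its mean square gives self-averaging.

The ingredients have precedents. Measuring the student from the teacher and using exact Gaussian fourth moments is standard for adaptive filters [11]. The cross term between two filters with different step sizes was analyzed by Arenas-García, Figueiras-Vidal, and Sayed [12]. Bounding fluctuations by a one-step recursion, and enlarging the state by a constant vector, both appear in [9]. What we add is the reduction that lets one such calculation prove the entire result.

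## 3 Model

We use the model of [4]. The teacher $\boldsymbol B$, the student $\boldsymbol J^m$, and the input $\boldsymbol x^m$ at step $m$ are $N$ dimensional vectors. The components of $\boldsymbol B$ and $\boldsymbol J^0$ obey $\mathcal N(0,1)$, and those of $\boldsymbol x^m$ obey $\mathcal N(0,1/N)$. The output noises are $n_B^m\sim\mathcal N(0,\sigma_B^2)$ and $n_J^m\sim\mathcal N(0,\sigma_J^2)$. All these components and noises are independent. With learning rate $\eta$, the update is

$$
\boldsymbol J^{m+1}=\boldsymbol J^m+\eta\left(\boldsymbol B\cdot\boldsymbol x^m+n_B^m-\boldsymbol J^m\cdot\boldsymbol x^m-n_J^m\right)\boldsymbol x^m. \tag{1}
$$

Fix times $0\le t_1\le\dots\le t_K$ and put $m_k=\lfloor Nt_k\rfloor$. The copies $\boldsymbol J^{m_k}$, called brothers in [4], are combined with weights $C_k$. We allow $\eta$ and the $C_k$ to be any real numbers. For a new input $\boldsymbol x$ and new independent noises $n_B\sim\mathcal N(0,\sigma_B^2)$ and $n_k\sim\mathcal N(0,\sigma_J^2)$, the error is

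$$
\epsilon=\frac12\Big(\boldsymbol B\cdot\boldsymbol x+n_B-\sum_{k=1}^K C_k\left(\boldsymbol J^{m_k}\cdot\boldsymbol x+n_k\right)\Big)^2. \tag{2}
$$

The generalization error $\epsilon_g$ is the mean of $\epsilon$ over the new input and the new noises only. It is thus a random variable that depends on the run of learning. We determine its limit as $N\to\infty$.

We write $\langle\cdot\rangle$ for the mean over all randomness, and $\langle\cdot\rangle_m$ for the mean over the input and noises of step $m$ with the past fixed. We also put

$$
s=\sigma_B^2+\sigma_J^2,\qquad \lambda=\eta(2-\eta).
$$

## 4 Theory

### 4.1 Generalization error

For $k=1,\dots,K$, let member $k$ follow eq. (1) until step $m_k$ and then stop. Let member $0$ be the zero vector, with $m_0=t_0=0$ and weight

$$
C_0=1-\sum_{k=1}^K C_k .
$$

This member does not change the weighted sum of the students, but it makes the weights sum to unity. The deviations of the members from the teacher are

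$$
\boldsymbol w_0(m)=-\boldsymbol B,\qquad \boldsymbol w_k(m)=\boldsymbol J^{\min(m,m_k)}-\boldsymbol B .
$$

By eq. (1), all of them obey

$$
\boldsymbol w_k(m+1)=\boldsymbol w_k(m)-\eta_k\,(u_k+\xi_k)\,\boldsymbol x^m,
\qquad
\eta_k=\begin{cases}\eta,&m<m_k,\\ 0,&m\ge m_k,\end{cases} \tag{3}
$$

where $u_k=\boldsymbol w_k(m)\cdot\boldsymbol x^m$ and $\xi_k=n_J^m-n_B^m$. Let $s_{jk}=\langle\xi_j\xi_k\rangle$. Here $s_{jk}=s$, but we keep the indices so that the calculation also applies to the space domain.

Our order parameters are the overlaps

$$
G_{jk}(m)=\frac1N\,\boldsymbol w_j(m)\cdot\boldsymbol w_k(m).
$$

Since the weights sum to unity, $\sum_{k=1}^K C_k\boldsymbol J^{m_k}-\boldsymbol B=\sum_{k=0}^K C_k\boldsymbol w_k(m_K)$. The new input has covariance $I/N$, so eq. (2) gives

$$
\epsilon_g=\frac12\Big(\sum_{j,k=0}^K C_jC_k\,G_{jk}(m_K)+\sigma_B^2+\sigma_J^2\sum_{k=1}^K C_k^2\Big). \tag{4}
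$$

### 4.2 Recursion for order parameters and its analytical solution

Taking the inner product of eq. (3) for $j$ and for $k$, we obtain

$$
\begin{aligned}
N\big(G_{jk}(m+1)-G_{jk}(m)\big)={}&-\eta_j(u_j+\xi_j)u_k-\eta_k(u_k+\xi_k)u_j\\
&+\eta_j\eta_k(u_j+\xi_j)(u_k+\xi_k)\|\boldsymbol x^m\|^2 .
\end{aligned} \tag{5}
$$

The matrix $\langle\|\boldsymbol x\|^2\boldsymbol x\boldsymbol x^{\mathsf T}\rangle$ is diagonal by symmetry, with entries $(3+(N-1))/N^2$. Hence

$$
\langle u_ju_k\rangle_m=G_{jk}(m),\qquad \langle u_ju_k\|\boldsymbol x^m\|^2\rangle_m=(1+2/N)\,G_{jk}(m).
$$

The noises have mean zero and are independent of the input and the past. Therefore, exactly for every $N$,

$$
\langle G_{jk}(m+1)\rangle_m=a\,G_{jk}(m)+\frac{\eta_j\eta_k s_{jk}}{N},
\qquad
a=1-\frac{\eta_j+\eta_k-(1+2/N)\eta_j\eta_k}{N}. \tag{6}
$$

No other overlap enters this recursion, and its coefficients are not random.

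Let $j\le k$. During the first $m_j$ steps both members learn, and $a$ equals $b=1-\lambda/N+2\eta^2/N^2$. During the next $m_k-m_j$ steps, $a=1-\eta/N$ and the constant term vanishes. After that nothing changes. Thus

$$
\langle G_{jk}(m_K)\rangle=\Big(1-\frac\eta N\Big)^{m_k-m_j}\Big(b^{m_j}\langle G_{jk}(0)\rangle+\frac{\eta^2s_{jk}}{N}\sum_{i=0}^{m_j-1}b^i\Big).
$$

Since $b^i=e^{-\lambda i/N}+O(1/N)$ uniformly for $i\le m_K$, this equals $g_{jk}+O(1/N)$, where

$$
g_{jk}=e^{-\eta(t_k-t_j)}\Big(\langle G_{jk}(0)\rangle\, e^{-\lambda t_j}+\eta^2s_{jk}\int_0^{t_j}e^{-\lambda\tau}d\tau\Big). \tag{7}
$$

### 4.3 Self-averaging

Let $V(m)$ be the largest of the variances of the $G_{jk}(m)$. Each $G_{jk}(0)$ is an average of $N$ independent terms of variance at most $8$, so $V(0)\le 8/N$. Below, $m\le m_K$, and $c$ denotes constants that depend only on $\eta$, $s$, and $t_K$. In eq. (6), $|a|\le1+c/N$ and the constant term is at most $c/N$. Hence the means $\langle G_{jk}(m)\rangle$ are bounded by a constant.

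With the past fixed, $u_j$, $u_k$, $u_j+\xi_j$, and $u_k+\xi_k$ are centered Gaussians with variances at most

$$
S=s+G_{jj}(m)+G_{kk}(m).
$$

Their $L^6$ norms are therefore at most $c\sqrt S$. The $L^6$ norm of $\|\boldsymbol x^m\|^2=\sum_i(x_i^m)^2$ is at most $c$ by the triangle inequality. By Hölder's inequality, the right side of eq. (5) has conditional mean square at most $cS^2$. Moreover, $\langle S^2\rangle\le c(1+V(m))$ because the means are bounded.

A variance is the variance of the conditional mean plus the mean of the conditional variance. Thus eq. (6) gives

$$
\operatorname{Var}G_{jk}(m+1)\le a^2\,V(m)+\frac{c\,(1+V(m))}{N^2}.
$$

Maximizing over $j,k$ and enlarging $c$, we have $V(m+1)+1/N\le(1+c/N)(V(m)+1/N)$. Hence $V(m_K)\le 9e^{ct_K}/N$, and so

$$
\big\langle\left(G_{jk}(m_K)-g_{jk}\right)^2\big\rangle=O(1/N). \tag{8}
$$

It remains to insert the initial values. They are $\langle G_{0k}(0)\rangle=1$ for $k\ge0$ and $\langle G_{jk}(0)\rangle=2$ for $j,k\ge1$. Equation (7) becomes

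$$
g_{0k}=e^{-\eta t_k},\qquad g_{jk}=D(t_j)\,e^{-\eta(t_k-t_j)}\quad(1\le j\le k), \tag{9}
$$

where

$$
D(t)=2e^{-\lambda t}+\eta^2s\int_0^te^{-\lambda\tau}d\tau=\bar\sigma^2+(2-\bar\sigma^2)e^{-\lambda t},
\qquad \bar\sigma^2=\frac{\eta s}{2-\eta}. \tag{10}
$$

At $\eta=2$ only the first expression is used, and it gives $D(t)=2+4st$. Equations (4), (8), and (9) prove the main result.

**Theorem.** *For all $\eta$, $\sigma_B^2$, $\sigma_J^2$, $K$, weights $C_k$, and times $t_k$, the generalization error converges in mean square as $N\to\infty$:*

$$
\begin{aligned}
\epsilon_g\to\frac12\Big[\,&C_0^2+2C_0\sum_{k=1}^KC_ke^{-\eta t_k}
+\sum_{j,k=1}^KC_jC_k\,D\big(\min(t_j,t_k)\big)\,e^{-\eta|t_j-t_k|}\\
&+\sigma_B^2+\sigma_J^2\sum_{k=1}^KC_k^2\,\Big],
\end{aligned} \tag{11}
$$

*where $C_0=1-\sum_{k=1}^KC_k$. The mean square deviation from the limit is $O(1/N)$.*

## 5 Results and Discussion

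From now on, $\epsilon_g$ denotes the limit $N\to\infty$.

First, we confirm that eq. (11) is the formula of [4]. The order parameters $r^t$, $(l^t)^2$, and $Q^{t,t'}$ used there are the limits of $\boldsymbol B\cdot\boldsymbol J^{m}/N$, $\|\boldsymbol J^m\|^2/N$, and $\boldsymbol J^m\cdot\boldsymbol J^{m'}/N$, where $m=\lfloor Nt\rfloor$, $m'=\lfloor Nt'\rfloor$, and $t\le t'$. Since $\boldsymbol B=-\boldsymbol w_0$ and $\boldsymbol J^{m_k}=\boldsymbol w_k(m_K)-\boldsymbol w_0$, eq. (9) gives

$$
\begin{aligned}
r^t&=1-e^{-\eta t},\\
(l^t)^2&=1-2e^{-\eta t}+D(t),\\
Q^{t,t'}&=1-e^{-\eta t}-e^{-\eta t'}+D(t)e^{-\eta(t'-t)}\\
&=1-e^{-\eta t}+e^{-\eta t'}+\big((l^t)^2-1\big)e^{-\eta(t'-t)} .
\end{aligned}
$$

These are the three solutions in [4]. The formula there expands $\|\boldsymbol B-\sum_kC_k\boldsymbol J^{m_k}\|^2/N$ in these parameters, and eq. (11) expands the same quantity in the $g_{jk}$. The two formulas are therefore identical.

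Next, we consider long times. A single student has the error $(D(t)+s)/2$, which diverges as $t\to\infty$ if $\eta<0$ or $\eta>2$. Let $0<\eta<2$, so that $D(t)\to\bar\sigma^2$. When $t_1$ and all the intervals $t_{k+1}-t_k$ tend to infinity, eq. (11) tends to

$$
\epsilon_g=\frac12\Big[C_0^2+\sigma_B^2+(\bar\sigma^2+\sigma_J^2)\sum_{k=1}^KC_k^2\Big]. \tag{12}
$$

For uniform weights $C_k=1/K$ we have $C_0=0$, and only the residual error $\sigma_B^2/2$ remains as $K\to\infty$. If also $\sigma_B^2=\sigma_J^2=\sigma^2>0$, then

$$
\epsilon_g^{\rm time}=\frac{\sigma^2}{2}\Big(1+\frac1K\,\frac{2+\eta}{2-\eta}\Big). \tag{13}
$$

The ratio of the error at $K=\infty$ to that at $K=1$ is $(2-\eta)/4$.

Finally, we treat the space domain with the same weights and noise variances. Now $K$ students receive the same inputs and the same teacher outputs up to a common time $t$. Each has its own independent initial vector and its own output noise $n_{J,k}^m$. This is eq. (3) with $t_1=\dots=t_K=t$ and $\xi_k=n_{J,k}^m-n_B^m$, so eqs. (4)–(8) hold without change. For $j,k\ge1$,

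$$
\big(\langle G_{jk}(0)\rangle,\ s_{jk}\big)=
\begin{cases}(2,\ 2\sigma^2),&j=k,\\ (1,\ \sigma^2),&j\ne k.\end{cases}
$$

Equation (7) is linear in this pair, so $g_{kk}=D(t)$ and $g_{jk}=D(t)/2$ for $j\neq k$. Then eq. (4) gives

$$
\epsilon_g^{\rm space}=\frac14\Big(1+\frac1K\Big)\big(D(t)+2\sigma^2\big). \tag{14}
$$

The ratio of the error at $K=\infty$ to that at $K=1$ is $1/2$, at every time and for every learning rate. For $\sigma^2=0$ and $\eta=1$, eq. (14) reduces to the formula $(1+1/K)e^{-t}/2$ of Hara and Okada [3].

At $\eta=1$, eqs. (13) and (14) give the following steady errors.

| Single student | Space domain, $K\to\infty$ | Time domain, $K\to\infty$ |
|:-:|:-:|:-:|
| $2\sigma^2$ | $\sigma^2$ | $\sigma^2/2$ |

This is the factor of two stated in [4]. For a general learning rate $0<\eta<2$, the factor is $2/(2-\eta)$.

## 6 Conclusion

We treated the brothers of a time domain ensemble as students that stop learning at different times. Measured from the teacher, the overlap of any two members obeys one closed scalar recursion. From it we proved the generalization error formula of Miyoshi, Uezu, and Okada for all parameters, as a mean square limit and without assuming self-averaging. The same recursion gave the space domain error, and hence the factor of two between the two kinds of ensemble.
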